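\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Order-Optimal Online Large-Margin Classification\\ for Every Convex Shape in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
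\maketitle

\begin{abstract}
Guarantees for online large-margin classification usually describe the data by a radius, a diameter or a dimension. We determine how the difficulty of the problem depends on the whole shape of the classes, for margins in the Euclidean norm. Suppose that each class lies in a translate of a compact convex set $K$, that the classes are separable with margin $\gamma$, and that the learner is charged whenever its margin is at most a given $\mu\in[0,\gamma)$. Up to universal constant factors, the minimax number of charged rounds is
\[
1+\log\Big(1+\frac{\diam K}{\gamma-\mu}\Big)+\sup_{\pi}\,\log\det\Big(I+\frac{\Cov(\pi)}{\gamma^2-\mu^2}\Big),
\]
where $\pi$ ranges over distributions on $K$. One deterministic, translation-invariant algorithm, whose only input is $\mu$, attains this order for every $K$, every $\gamma$ and every dimension. The lower bound holds even for randomized nonlinear learners that know $K$ and $\gamma$. With $\mu=0$ we obtain a parameter-free algorithm whose mistake bound is order-optimal for all convex shapes at once. If a fraction $\phi$ of the unknown best margin is demanded instead, our bound grows by a factor $1/(1-\phi)$. For deterministic linear learners, this factor is necessary in the worst case, up to a logarithm.
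\end{abstract}

\section{Introduction}

In online classification a learner labels a stream of points one at a time, and sees each true label after making its prediction. The basic result of the subject concerns the perceptron \cite{Ros,Nov}: on points of norm at most $\overline D$ that are separable with margin $\gamma_*$, it makes $O(\overline D^2/\gamma_*^2)$ mistakes. A correct prediction can be fragile, so later algorithms also sought to classify with a large margin. ALMA \cite{Gen}, aggressive ROMMA \cite{LL} and PUMMA \cite{IHT} bound the number of rounds with less than a fraction $\phi$ of the best margin, at the cost of a further factor $(1-\phi)^{-2}$.

Ho-Nguyen, K{\i}l{\i}n\c{c}-Karzan, Nguyen and Shen \cite{HKNS} argue that such bounds use too little of the geometry of the data. Working with the dual of the maximum margin problem, they obtain a translation-invariant algorithm whose guarantees depend on $r=D/\gamma_*$, where $D$ is the larger class diameter. In the Euclidean norm it makes at most two mistakes if $r<1$, and has $O(r^2(1-\phi)^{-2}\log r)$ margin violations for large $r$. Their work leads to two questions. Which translation-invariant feature of the classes determines the number of mistakes and margin violations? And can one algorithm exploit it fully, without being told the geometry?

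The diameter is not the answer, since cutting-plane and center-point methods in $\R^d$ have mistake bounds logarithmic in the inverse margin \cite{MT,Vai,GNT}. Obozov and Gasnikov \cite{OG} recently gave the sharp transition between the two regimes for separation and convex minimization on Euclidean balls. For a general known domain, optimal mistake bounds are expressed by the Littlestone dimension and its scale-sensitive version \cite{Lit,RST}. These dimensions are defined through trees and do not by themselves give a formula or an efficient method. Bullins et al.\ \cite{BGMM} evaluate the scale-sensitive version for pairs of $\ell_p$ balls, up to logarithms. Spectral information enters the bounds of the second-order perceptron \cite{CCG}, which remain polynomial in the inverse margin. It also enters log-determinant regret bounds for Bayesian predictors with a tuned Gaussian prior \cite{KN,SKF}. To our knowledge, no earlier work gives matching bounds for every convex domain, or one algorithm that attains them all.

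We answer both questions for the Euclidean norm. The relevant feature is the \emph{capacity}
\[
\cC(K,s)=\sup_\pi\log\det\big(I+s^{-2}\Cov(\pi)\big)
\]
of a convex set $K$ whose translates contain the classes. The minimax number of mistakes at margin $\gamma$ is of order $1+\cC(K,\gamma)$. Demanding a margin $\mu<\gamma$ changes the scale from $\gamma$ to $\sqrt{\gamma^2-\mu^2}$ and adds one logarithmic term. Our algorithm attains these orders with $\mu$ as its only input (Theorem~\ref{thm:fixed}). Knowledge of $K$ and $\gamma$, randomization and nonlinear classifiers together save at most a universal constant factor (Theorem~\ref{thm:minimax}).

The demand may also be relative, namely a fraction $\phi$ of the unknown $\gamma_*$. A variant of the algorithm meets it at the cost of a factor $1/(1-\phi)$ (Theorem~\ref{thm:adaptive}). For deterministic linear learners, no factor valid for all shapes is smaller by more than a logarithm (Theorem~\ref{thm:price}). In particular, any such learner that eventually meets every fraction $\phi<1$, as the fully aggressive algorithm of \cite{HKNS} does, makes $T$ mistakes on some stream where ours makes $O(\log^2T)$.

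The algorithm keeps a Gaussian distribution over classifiers. Its constraints come from confidence-weighted learning \cite{DCP,CDP}, and its offline problem is a translation-invariant variant of the Gaussian margin machine \cite{CMP}. The progress estimate adapts the idea behind the method of inscribed ellipsoids \cite{TKE}, and the capacity enters through the optimality condition for $D$-optimal designs \cite{KW}. The main new steps are a margin schedule whose total cost is controlled by dual certificates, and an adversary that realizes the capacity inside an arbitrary convex set. Unlike \cite{HKNS}, we treat only the Euclidean norm, and our updates solve convex programs rather than taking $O(d)$ time. The results are theoretical, and we report no experiments.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:upper} proves its guarantees and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:comp} covers implementation, non-separable data and examples.

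\section{Problem description}\label{sec:problem}

Throughout, $\|\cdot\|$ is the Euclidean norm on $\R^d$ and $\log$ is the natural logarithm. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

In round $t$ the learner commits to a classifier $f_t:\R^d\to\{\pm1\}$ and then sees an example $(x_t,y_t)\in\R^d\times\{\pm1\}$. The stream may be finite or infinite. The \emph{margin} in round $t$ is the distance from $x_t$ to $\{x:f_t(x)\ne y_t\}$, or $\infty$ if this set is empty. A learner is \emph{linear} if every $f_t$ has the form $\sign(w^\top x+b)$. For $w\neq0$ the margin is then $\max\{0,y_t(w^\top x_t+b)\}/\|w\|$. For $\mu\ge0$ we count the \emph{violations}
\[
N(\mu):=\#\{t:\text{the margin in round $t$ is at most }\mu\}.
\]
Every mistake is counted by $N(0)$. Apart from the initial rounds, $N(\phi\gamma_*)$ is the quantity $\bar m(\phi)$ of \cite{HKNS}.

\begin{assumption}\label{ass}
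The closures $X_+$ and $X_-$ of the sets of positive and negative points are nonempty and bounded. Their convex hulls are at distance $2\gamma_*>0$.
\end{assumption}

By the duality between margins and distances of convex hulls \cite{BB}, $\gamma_*$ is the largest margin of a linear classifier on the stream. We put $D:=\max\{\diam X_+,\diam X_-\}$ and $r:=D/\gamma_*$.

\begin{definition}[Capacity]
For a nonempty compact $X\subset\R^d$ and $s>0$, let
\[
\cC(X,s):=\sup_\pi\ \log\det\big(I+s^{-2}\Cov(\pi)\big),
\]
where $\pi$ ranges over finitely supported distributions on $X$. For a stream, let $\cC(s):=\cC(X_+,s)+\cC(X_-,s)$.
\end{definition}

This is a centered version of the maximum information gain used in kernel bandits \cite{SKKS}. It is translation invariant, nondecreasing in $X$ and nonincreasing in $s$. Bernoulli's inequality and the uniform distribution on a diametral pair give, respectively,
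\begin{equation}\label{eq:basic}
\cC(X,s)\le c^2\,\cC(X,cs)\quad(c\ge1),\qquad \cC(X,s)\ge\log\Big(1+\frac{(\diam X)^2}{4s^2}\Big).
\end{equation}

\begin{definition}[Minimax number of violations]
Let $K\subset\R^d$ be nonempty, compact and convex, and let $0\le\mu<\gamma$. A \emph{$(K,\gamma)$-stream} is a stream that is linearly separable with margin at least $\gamma$, and in which each class lies in some translate of $K$. We write $M(K,\gamma,\mu)$ for the infimum, over all randomized learners, of the supremum of $\mathbb E\,N(\mu)$ over $(K,\gamma)$-streams.
\end{definition}

\section{The online Gaussian margin algorithm}\label{sec:alg}

We begin with the offline problem that the algorithm solves. Write $\theta=(w,b)$ and $\hat x=(x,1)$, and let $P:=\diag(1,\dots,1,0)$ have order $d+1$. For a positive definite matrix $S$ of order $d+1$, set
\[
\sigma_S(x):=\sqrt{\hat x^\top S\hat x},\qquad H(S):=\tfrac12\big(\tr(PS)-d-\log\det S\big),\qquad J(\theta,S):=\tfrac12\|w\|^2+H(S).
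\]
Up to an additive constant, $J$ is the relative entropy of $\mathcal N(\theta,S)$ with respect to a prior that is standard Gaussian in $w$ and flat in $b$.

Let $V=\{(x_i,y_i)\}$ be a finite set of examples with both labels and with maximum margin $\gamma(V)>0$. For a \emph{level} $\lambda\ge0$, define
\begin{equation}\label{eq:prog}
\psi(V,\lambda):=\min_{\theta,\ S\succ0}\big\{J(\theta,S):\ y_i\,\theta^\top\hat x_i\ge\lambda+\sigma_S(x_i)\ \text{ for all } i\big\}.
\end{equation}
The value $\psi$ is nondecreasing in both arguments.

\begin{remark}[Translation invariance]\label{rem:inv}
A translation of the data acts as $\hat x\mapsto W\hat x$, where $\det W=1$ and $PW^{-\top}=P$. The substitution $(\theta,S)\mapsto(W^{-\top}\theta,W^{-\top}SW^{-1})$ therefore preserves the objective and the constraints of \eqref{eq:prog}. The problem is also invariant under orthogonal maps. The algorithm below inherits both properties.
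\end{remark}

\begin{lemma}[Dual certificates]\label{lem:kkt}
Problem \eqref{eq:prog} has a unique solution $(\theta,S)$. With $\sigma_i:=\sigma_S(x_i)$, there are $\alpha_i\ge0$ such that
\begin{equation}\label{eq:kkt}
w=\sum_i\alpha_iy_ix_i,\qquad\sum_i\alpha_iy_i=0,\qquad S^{-1}=P+\sum_i\frac{\alpha_i}{\sigma_i}\hat x_i\hat x_i^\top .
\end{equation}
The totals $a:=\sum_i\alpha_i$ and $\kappa:=\sum_i\alpha_i\sigma_i$ satisfy
\begin{equation}\label{eq:totals}
\|w\|^2=\lambda a+\kappa,\qquad 0<a\,\gamma(V)\le\|w\|.
\end{equation}
\end{lemma}

\begin{proof}
The problem is feasible, since a strict separator can be scaled up. To prove existence, translate a positive point to the origin and let $x_-$ be a negative point. Their constraints give $\sqrt{S_{d+1,d+1}}\le b\le\|w\|\|x_-\|$. So for some $\eta>0$, all feasible pairs satisfy
\[
J\ge\tfrac14\|w\|^2+\tfrac12(\eta\tr S-d-\log\det S).
\]
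Hence the feasible sublevel sets are compact and the minimum is attained.

The constraints are smooth, and moving $\theta$ in the direction of a strict separator increases every slack at a positive rate. Thus the KKT conditions hold. Stationarity in $w$, $b$ and $S$ is \eqref{eq:kkt}. Summing the complementary slackness conditions gives $\|w\|^2=\lambda a+\kappa$. Since $P$ is singular, $a>0$. Each class carries weight $a/2$, so $w=\frac a2(v_+-v_-)$ for points $v_\pm$ in the two convex hulls. This gives $\|w\|\ge a\gamma(V)$.

In the variables $\theta$ and $A=S^{1/2}$, the constraints read $y_i\theta^\top\hat x_i\ge\lambda+\|A\hat x_i\|$. They are convex, and $J$ is strictly convex in $(w,A)$. So $w$ and $S$ are unique. Constraints of both labels are active, which fixes $b$.
\end{proof}

The points $v_\pm$ play the role of the dual certificates in \cite{HKNS}. Here the multipliers also determine $S$. With $z_i:=S^{1/2}\hat x_i$ and $Q:=S^{1/2}PS^{1/2}$, the last identity in \eqref{eq:kkt} gives
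\begin{equation}\label{eq:white}
\|z_i\|=\sigma_i,\qquad\sum_i\frac{\alpha_i}{\sigma_i}z_iz_i^\top=I-Q,\qquad 0\preceq Q\preceq I,\qquad\kappa=\tr(I-Q).
\end{equation}
Thus $\kappa$ is an effective number of directions constrained by the data.

Algorithm~\ref{alg} has two versions. The \emph{fixed} version is given a margin $\mu$. The \emph{adaptive} version is given a fraction $\phi$, and in it $\mu$ always denotes the current value of $\phi\,\gamma(V)$.

\begin{algorithm}[ht]
\caption{Online Gaussian Margin}\label{alg}
\KwIn{A margin $\mu\ge0$ (fixed version) or a fraction $\phi\in(0,1)$ (adaptive version).}
Use the constant classifier $+1$ in round 1, then the constant $y_1$ until both labels have appeared\;
Let $V_0$ consist of the first example of each label, and set $V:=V_0$ and $\hat\gamma:=\gamma_0:=\gamma(V_0)$\;
Set $\lambda:=\mu\gamma_0/\sqrt{\gamma_0^2-\mu^2}$\;
\While{the stream continues}{
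 Solve \eqref{eq:prog} to obtain $(w,b)$\;
 \While{$\lambda<\mu\|w\|$}{Double $\lambda$ and solve \eqref{eq:prog} again\;}
 Use the classifier $(w,b)$ until an example with $y_t(w^\top x_t+b)\le\lambda$ arrives\;
 Add this example to $V$ (an \emph{update})\;
 In the adaptive version, halve both $\hat\gamma$ and $\lambda$ for as long as $\hat\gamma\ge2\gamma(V)$\;
}
\end{algorithm}

\begin{remark}[Violations and updates]\label{rem:updates}
The constant classifiers incur at most two violations. Afterwards, every round without an update has margin greater than $\lambda/\|w\|\ge\mu$. In the adaptive version, $\mu\ge\phi\gamma_*$. It therefore suffices to count updates. For $\mu=0$ the level stays at zero, and the algorithm simply solves \eqref{eq:prog} again after each violation.
\end{remark}

\section{Performance guarantees}\label{sec:upper}

In this section Assumption~\ref{ass} holds, and $V\supseteq V_0$ is a finite set of examples from the stream. Any two points of the opposite convex hulls are within distance $2(\gamma_*+D)$. In particular,
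\begin{equation}\label{eq:gammas}
\gamma_*\le\gamma(V)\le\gamma_0\le\gamma_*+D.
\end{equation}
We use $\psi$ as a potential. Each update raises it by a constant (Lemma~\ref{lem:progress}), while the capacity limits its range (Lemma~\ref{lem:range}). Lemmas~\ref{lem:level} and~\ref{lem:kappa} control the changes of level.

We first give a discrete description of the capacity, which is also used for the lower bound. Let $X$ be nonempty and compact. Choose a diametral pair $p_0,p_1\in X$, and let $h_1:=\diam X$. For $i\ge2$, choose $p_i\in X$ farthest from the affine hull of $p_0,\dots,p_{i-1}$, and let $h_i$ be its distance from that hull. These \emph{heights} are nonincreasing and vanish for $i>d$. Define
\[
k(X,s):=\#\{i\ge1:h_i\ge s\sqrt i\},\qquad
\Lambda(X,s):=\sum_{j\ge0}k(X,2^js)=\sum_{i=1}^{k(X,s)}\Big(1+\Big\lfloor\log_2\frac{h_i}{s\sqrt i}\Big\rfloor\Big).
\]

\begin{lemma}\label{lem:heights}
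We have $\Lambda(X,s)/12\le\cC(X,s)\le6\Lambda(X,s)+1$.
\end{lemma}

\begin{proof}
Write $k=k(X,s)$ and $\Lambda=\Lambda(X,s)$. For the first inequality we may assume $k\ge1$. Let $g:=(h_1\cdots h_k)^{1/k}/(s\sqrt k)\ge1$. Within their affine hull, the uniform distribution on $p_0,\dots,p_k$ has covariance determinant
\[
(h_1\cdots h_k)^2/(k+1)^{k+1}\ge(h_1\cdots h_k)^2/(4k)^k .
\]
By Minkowski's determinant inequality,
\[
\cC(X,s)\ge k\log(1+g^2/4)\ge\tfrac k4\log(1+g^2)\ge\tfrac k4\log(2g).
\]
On the other hand, $\Lambda\le k+k\log_2g+\frac12\log_2(k^k/k!)\le2k\log_2(2g)$. The first inequality follows because $8/\log2<12$.

For the second, let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of some $\Cov(\pi)$, padded with zeros. The set $X$ lies within distance $h_i$ of an affine space of dimension at most $i-1$, so $\sum_{j\ge i}\tau_j\le h_i^2$. Hence $\tau_{2i}\le\tau_{2i-1}\le h_i^2/i$, and $\sum_{j>2k}\tau_j\le h_{k+1}^2<(k+1)s^2$. Therefore
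\[
\sum_j\log\Big(1+\frac{\tau_j}{s^2}\Big)\le2\sum_{i\le k}\log\frac{2h_i^2}{is^2}+k+1\le(6\log2)\Lambda+\Lambda+1\le6\Lambda+1.\qedhere
\]
\end{proof}

The next lemma involves neither the size of the new point nor the dimension.

\begin{lemma}\label{lem:progress}
Let $(\theta,S)$ solve \eqref{eq:prog}. Suppose that an example $(x,y)$ of the stream has $y\,\theta^\top\hat x\le\lambda$. Then
\[
\psi(V\cup\{(x,y)\},\lambda)\ge\psi(V,\lambda)+\log(9/8).
\]
\end{lemma}

\begin{proof}
Let $(\theta',S')$ solve the enlarged problem. Put $\bar\theta:=(\theta+\theta')/2$ and $\delta:=\theta'-\theta$, and let $\bar J$ be the average of $J(\theta,S)$ and $J(\theta',S')$. It suffices to find a pair that is feasible for $(V,\lambda)$ and has objective at most $\bar J-\frac12\log(9/8)$.

By simultaneous diagonalization, write $S=RR^\top$ and $S'=RF^2R^\top$ with $F=\diag(\ell_1,\dots,\ell_{d+1})\succ0$. Let $\ell:=\sigma_{S'}(x)/\sigma_S(x)$.

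\emph{Case 1: $\ell\ge1/2$.} Let $G:=RFR^\top$. Then $G\preceq(S+S')/2$, and $\log\det G$ is the average of $\log\det S$ and $\log\det S'$. By Cauchy--Schwarz, $\hat u^\top G\hat u\le\sigma_S(u)\sigma_{S'}(u)$ for all $u\in\R^d$. Set $S_1:=G+\frac14\delta\delta^\top$.

For an example in $V$, put $c_i:=y_i\theta^\top\hat x_i-\lambda\ge\sigma_S(x_i)$, and define $c_i'\ge\sigma_{S'}(x_i)$ likewise. Then
\[
\Big(\frac{c_i+c_i'}2\Big)^2=c_ic_i'+\frac14(\delta^\top\hat x_i)^2\ge\hat x_i^\top S_1\hat x_i ,
\]
so $(\bar\theta,S_1)$ is feasible. The parallelogram law and the matrix determinant lemma give
\[
J(\bar\theta,S_1)\le\bar J-\tfrac12\log\big(1+\tfrac14\delta^\top G^{-1}\delta\big).
\]
At the new example, $y\,\delta^\top\hat x\ge\sigma_{S'}(x)$. Thus $\delta^\top G^{-1}\delta\ge(\delta^\top\hat x)^2/(\hat x^\top G\hat x)\ge\ell\ge1/2$, as required.

\emph{Case 2: $\ell<1/2$.} Set $S_2:=R\big(\frac{I+F}2\big)^2R^\top\preceq(S+S')/2$. The triangle inequality gives $\sigma_{S_2}\le(\sigma_S+\sigma_{S'})/2$, so $(\bar\theta,S_2)$ is feasible. Moreover,
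\[
J(\bar\theta,S_2)\le\bar J-\frac12\sum_j\log\frac{(1+\ell_j)^2}{4\ell_j}.
\]
Every term of the sum is nonnegative. Some $\ell_j$ is at most $\ell<1/2$, and its term exceeds $\log(9/8)$.
\end{proof}

To describe the range of the potential, define the decreasing function
\[
U(s):=\frac12+\frac12\cC(s)+\log\frac{\sqrt2(\gamma_*+D)}{s^2}.
\]

\begin{lemma}\label{lem:range}
\emph{(a)} If $0\le\mu<\gamma\le\gamma(V)$ and $\omega\ge0$, then
\[
\psi(V,\mu\omega)-\omega^2/2\le U\big(\sqrt{\gamma^2-\mu^2}\big).
\]
\emph{(b)} If $0\le\mu<\gamma_0$, $s_0:=\sqrt{\gamma_0^2-\mu^2}$ and $\omega_0:=\gamma_0/s_0$, then
\[
\psi(V_0,\mu\omega_0)-\frac{\omega_0^2}2\ge\frac12+\log\frac{\gamma_0}{2s_0^2}.
\]
\end{lemma}

\begin{proof}
(a) Let $s:=\sqrt{\gamma^2-\mu^2}$. For a distribution $\pi$ on $V$, put $Z_\pi:=\sum_i\pi_i\hat x_i\hat x_i^\top$. Taking a Schur complement shows that
\[
\det(P+s^{-2}Z_\pi)=s^{-2}\det\big(I+s^{-2}\Cov(\pi)\big).
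\]
Let $\pi$ maximize this determinant. Put $S:=(P+s^{-2}Z_\pi)^{-1}$ and $\bar\sigma^2:=\tr(SZ_\pi)$. First-order optimality of $\pi$ says that $\sigma_S(x_i)\le\bar\sigma$ for all $i$. Also, $\tr(PS)+\bar\sigma^2/s^2=d+1$.

Take for $\theta$ a separator of $V$ with margin at least $\gamma$, scaled so that $\|w\|=(\mu\omega+\bar\sigma)/\gamma$. Then $(\theta,S)$ is feasible at level $\mu\omega$. Since $\mu^2+s^2=\gamma^2$, Cauchy--Schwarz gives $\|w\|^2\le\omega^2+\bar\sigma^2/s^2$. Hence
\[
\psi(V,\mu\omega)-\frac{\omega^2}2\le\frac{\bar\sigma^2}{2s^2}+H(S)=\frac12-\log s+\frac12\log\det\big(I+s^{-2}\Cov(\pi)\big).
\]
By the law of total covariance, $\Cov(\pi)$ is dominated by the sum of the two within-class covariances and a positive semidefinite matrix of rank at most one and trace at most $(\gamma_*+D)^2$. The map $A\mapsto\log\det(I+A)$ is monotone and subadditive on positive semidefinite matrices. So the last log-determinant is at most $\cC(s)+\log(1+(\gamma_*+D)^2/s^2)$. Since $s\le\gamma_*+D$ by \eqref{eq:gammas}, part (a) follows.

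(b) By Remark~\ref{rem:inv}, we may place the two points at $\pm\gamma_0$ on the first axis. Let $(\theta,S)$ be feasible. Write the average of $\sigma_S$ over the two points as $\xi s_0$, and let $q:=\mu/\gamma_0$. Adding the two constraints gives $\|w\|\ge q\omega_0+\xi/\omega_0$. We have $\omega_0^{-2}=1-q^2\ge1-q$ and $\xi^2\ge2\xi-1$, so
\[
\|w\|^2-\omega_0^2\ge-1+2q\xi+(1-q^2)\xi^2\ge2\xi-2 .
\]
Let $\tilde S$ be the principal submatrix of $S$ on the coordinates $1$ and $d+1$. Hadamard's inequality for the Gram matrix of the two lifted points gives $(2\gamma_0)^2\det\tilde S\le(\xi s_0)^4$. Fischer's inequality gives $\det S\le\det\tilde S\prod_{i=2}^dS_{ii}$. As $S_{ii}-1-\log S_{ii}\ge0$, we obtain
\[
H(S)\ge-\tfrac12-\tfrac12\log\det\tilde S\ge-\tfrac12+\log(2\gamma_0/s_0^2)-2\log\xi .
\]
Combine the two estimates and use $\xi-2\log\xi\ge2-2\log2$.
\end{proof}

Lemmas~\ref{lem:progress} and~\ref{lem:range} suffice for $\mu=0$. For $\mu>0$ the level must grow. Its effect on $\psi$ has to be known precisely enough to cancel the term $\omega^2/2$, and the dual certificates provide this precision.

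\begin{lemma}\label{lem:level}
In the notation of Lemma~\ref{lem:kkt},
\[
\psi(V,2\lambda)\ge\psi(V,\lambda)+\tfrac32\|w\|^2-3\kappa,\qquad\psi(V,0)\ge\psi(V,\lambda)-\|w\|^2 .
\]
\end{lemma}

\begin{proof}
Let $(\theta',S')$ be feasible at a level $\lambda'\ge0$. Put $\sigma_i':=\sigma_{S'}(x_i)$ and $B:=(S^{-1/2}S'S^{-1/2})^{1/2}$. Then $\sigma_i'=\|Bz_i\|\ge z_i^\top Bz_i/\sigma_i$, so \eqref{eq:white} gives $\sum_i\alpha_i\sigma_i'\ge\tr(B(I-Q))$. Since $B^2-I\succeq2(B-I)$, we also have $H(S')-H(S)\ge\tr(Q(B-I))-\log\det B$. Adding these,
\[
H(S')-H(S)+\sum_i\alpha_i\sigma_i'\ge\tr B-\log\det B-\tr Q\ge\tr(I-Q)=\kappa .
\]
By \eqref{eq:kkt} and feasibility, $w^\top w'=\sum_i\alpha_iy_i\theta'^\top\hat x_i\ge\lambda'a+\sum_i\alpha_i\sigma_i'$. For $c\ge1$, the inequality $\frac12\|w'\|^2\ge c\,w^\top w'-\frac{c^2}2\|w\|^2$ now yields
\[
\psi(V,\lambda')\ge H(S)+\kappa+c\lambda'a-\tfrac{c^2}2\|w\|^2 .
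\]
For the first claim take $(c,\lambda')=(2,2\lambda)$ and substitute $\lambda a=\|w\|^2-\kappa$. For the second take $(c,\lambda')=(1,0)$.
\end{proof}

Next we bound $\kappa$ through the shape of the classes. Put $n(s):=2+k(X_+,s)+k(X_-,s)$. This function is nonincreasing. By Lemma~\ref{lem:heights},
\begin{equation}\label{eq:sum}
\sum_{j=0}^{\nu-1}n(2^js)\le2\nu+12\,\cC(s)\qquad\text{for every integer }\nu\ge0.
\end{equation}

\begin{lemma}\label{lem:kappa}
In the notation of Lemma~\ref{lem:kkt}, the following hold.

\emph{(a)} For every $s>0$, we have $\kappa\le n(s)+s\sqrt{n(s)}\,\|w\|/\gamma(V)$.

\emph{(b)} Let $0\le\mu<\gamma\le\gamma(V)$ and $s=\sqrt{\gamma^2-\mu^2}$. If $\lambda\le\mu\|w\|$, then $\|w\|\le3\gamma\sqrt{n(s)}/s$.
\end{lemma}

\begin{proof}
Write $n=n(s)$.

(a) Each $X_\pm$ lies within distance $s\sqrt n$ of the affine hull of $k(X_\pm,s)+1$ points. The lifts of these $n$ points span a subspace $E\subseteq\R^{d+1}$ with $\dim E\le n$. Every $\hat x_i$ differs from a vector of $E$ by some $u_i=Pu_i$ with $\|u_i\|\le s\sqrt n$. Let $\Pi$ be the orthogonal projection onto $(S^{1/2}E)^\perp$. Since $\|S^{1/2}P\|^2=\|Q\|\le1$,
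\[
\|\Pi z_i\|=\|\Pi S^{1/2}Pu_i\|\le s\sqrt n .
\]
Also $\|\Pi z_i\|\le\sigma_i$. By \eqref{eq:white},
\[
\kappa=\tr\big((I-\Pi)(I-Q)\big)+\sum_i\frac{\alpha_i}{\sigma_i}\|\Pi z_i\|^2\le n+as\sqrt n .
\]
Finally, $a\le\|w\|/\gamma(V)$ by \eqref{eq:totals}.

(b) By \eqref{eq:totals}, $\kappa=\|w\|^2-\lambda a\ge(1-\mu/\gamma)\|w\|^2\ge s^2\|w\|^2/(2\gamma^2)$. With $\xi:=s\|w\|/\gamma$, part (a) gives $\xi^2/2\le n+\xi\sqrt n$. So $\xi\le(1+\sqrt3)\sqrt n$.
\end{proof}

When $\mu>0$ the level is positive, so part (b) shows that the doubling loop terminates whenever $\mu<\gamma(V)$. We can now prove the main guarantee.

\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{ass}, the fixed version of Algorithm~\ref{alg} with $0\le\mu<\gamma_*$ satisfies
\[
N(\mu)\lesssim1+\log\Big(1+\frac D{\gamma_*-\mu}\Big)+\cC\Big(\sqrt{\gamma_*^2-\mu^2}\Big).
\]
For $\mu=0$, more explicitly,
\[
N(0)\le11+4.25\,\cC(\gamma_*)+17\log(1+r)\lesssim1+\cC(\gamma_*).
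\]
The same bounds hold for the number of updates.
\end{theorem}

\begin{proof}
Put $s:=\sqrt{\gamma_*^2-\mu^2}$, $n:=n(s)$ and $L:=\log(1+D/(\gamma_*-\mu))$. Let $s_0$ and $\omega_0$ be as in Lemma~\ref{lem:range}(b). Write $\lambda=\mu\omega$, where $\omega$ starts at $\omega_0$ and is doubled whenever the algorithm doubles $\lambda$. We track
\[
\Phi:=\psi(V,\mu\omega)-\omega^2/2 .
\]
By Lemma~\ref{lem:progress}, each update raises $\Phi$ by at least $\log(9/8)$.

\emph{Range of $\Phi$.} The function $\gamma\mapsto(\gamma^2-\mu^2)/\gamma$ is increasing. So \eqref{eq:gammas} gives
\begin{equation}\label{eq:ratio}
\frac{s_0^2}{s^2}\le\frac{(\gamma_*+D)s_0^2}{\gamma_0s^2}\le\frac{(\gamma_*+D)^2-\mu^2}{\gamma_*^2-\mu^2}\le e^{2L}.
\end{equation}
By Lemma~\ref{lem:range} with $\gamma=\gamma_*$, the potential never exceeds its initial value by more than
\begin{equation}\label{eq:rise}
\tfrac12\cC(s)+2L+\tfrac32\log2 .
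\end{equation}
If $\mu=0$, there are no doublings. Dividing \eqref{eq:rise} by $\log(9/8)$ and adding two gives the explicit bound. Its logarithmic term is $\lesssim1+\cC(\gamma_*)$ by \eqref{eq:basic}. From now on let $\mu>0$.

\emph{Number of doublings.} Just before a doubling, Lemma~\ref{lem:kappa}(b) gives $\omega<\|w\|\le3\gamma_*\sqrt n/s$. By \eqref{eq:gammas} and \eqref{eq:ratio}, the total number $\nu$ of doublings is therefore at most $1+\log_2(3\sqrt n\,e^L)$.

\emph{Cost of one doubling.} By monotonicity of $\psi$ and Lemma~\ref{lem:level}, a doubling lowers $\Phi$ by at most
\[
\min\big\{\tfrac32\omega^2,\ \ 3\kappa-\tfrac32(\|w\|^2-\omega^2)\big\}.
\]
Fix any $s'>0$ and put $\beta:=s'\sqrt{n(s')}/\gamma_*$. We claim that this minimum is at most $3n(s')+3\beta\omega$. If $\beta\ge\omega$, use its first entry. If $\beta<\omega$, insert $\kappa\le n(s')+\beta\|w\|$ from Lemma~\ref{lem:kappa}(a) into the second. The claim then follows because $\|w\|>\omega$ and $x\mapsto3\beta x-\frac32x^2$ decreases on $[\omega,\infty)$.

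\emph{Cost of all doublings.} Number the doublings backwards, with $j=0$ for the last. Just before doubling $j$ we have $\omega\le2^{-j}\cdot3\gamma_*\sqrt n/s$. Choose $s'=2^{\lfloor j/2\rfloor}s$, so that $\beta\omega\le3n\,2^{-j/2}$. By \eqref{eq:sum}, the total cost is at most
\[
6\sum_{j=0}^{\nu-1}n(2^js)+9n\sum_{j\ge0}2^{-j/2}\lesssim\nu+\cC(s)+n\lesssim1+L+\cC(s).
\]
The number of updates, multiplied by $\log(9/8)$, is at most this cost plus \eqref{eq:rise}. Remark~\ref{rem:updates} completes the proof.
\end{proof}

\begin{theorem}\label{thm:adaptive}
Under Assumption~\ref{ass}, the adaptive version of Algorithm~\ref{alg} with $\phi\in(0,1)$ satisfies
\[
N(\phi\gamma_*)\lesssim\frac{1+\cC\big(\gamma_*\sqrt{1-\phi^2}\big)}{1-\phi}.
\]
The same bound holds for the number of updates.
\end{theorem}

\begin{proof}
Put $\eta:=1-\phi^2$, $s:=\gamma_*\sqrt\eta$ and $s_V:=\gamma(V)\sqrt\eta\ge s$. Whenever \eqref{eq:prog} is solved, $\gamma(V)\le\hat\gamma<2\gamma(V)$. Write $\lambda=\phi\hat\gamma\omega$. Then $\omega$ starts at $\eta^{-1/2}$ and changes only at doublings.

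Just before a doubling, Lemma~\ref{lem:kappa}(b) with $\gamma=\gamma(V)$ gives $\omega<\|w\|\le3\sqrt{n(s_V)/\eta}$. Since $n(s_V)$ never decreases, $\omega^2\le36\,n(s_V)/\eta$ at all times. A classifier that is used for prediction has $\phi\gamma(V)\|w\|\le\lambda$, and hence $\|w\|\le2\omega$.

We track $\psi(V,\lambda)$ at the moments when \eqref{eq:prog} is solved. Since $\lambda\le\phi\gamma(V)\cdot2\omega$, Lemma~\ref{lem:range}(a) bounds it by $2\omega^2+U(s_V)\le72\,n(s)/\eta+U(s)$. By Lemma~\ref{lem:range}(b) with $s_0=\gamma_0\sqrt\eta$, it never exceeds its initial value by more than
\[
72\,n(s)/\eta+\tfrac12\cC(s)+2\log(1+r)+\tfrac32\log2 .
\]
Doublings do not lower $\psi$, and an update without halving raises it by at least $\log(9/8)$.

Since $\hat\gamma\ge\gamma_*$, the number $\nu$ of updates with halving is at most $\log_2(1+r)$. By the second claim of Lemma~\ref{lem:level} and monotonicity, each lowers $\psi$ by at most $\|w\|^2\le144\,n(s_V)/\eta$, where $V$ and $w$ are taken before the update. Number these updates backwards from $j=0$. Before update $j$ we have $\hat\gamma\ge2^{j+1}\gamma_*$, so $s_V\ge2^js$. By \eqref{eq:sum}, their total cost is at most $144(2\nu+12\,\cC(s))/\eta$.

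The number of updates is thus $\lesssim(1+\log(1+r)+\cC(s))/\eta$. Now use \eqref{eq:basic}, $\eta\ge1-\phi$ and Remark~\ref{rem:updates}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Optimality for every convex shape}

We now show that Theorem~\ref{thm:fixed} is tight for each convex set separately. Like the adversaries for cubes and $\ell_p$ balls (see, e.g., \cite{BGMM}), ours runs one binary search per direction. The heights supply the directions, and convexity lets us shift each query along a diameter to cancel the effect of earlier answers.

\begin{theorem}\label{thm:minimax}
For every $d\ge1$, every nonempty compact convex $K\subset\R^d$ and all $0\le\mu<\gamma$,
\[
M(K,\gamma,\mu)\asymp1+\log\Big(1+\frac{\diam K}{\gamma-\mu}\Big)+\cC\Big(K,\sqrt{\gamma^2-\mu^2}\Big).
\]
The minimax expected number of mistakes on $(K,\gamma)$-streams is $\asymp1+\cC(K,\gamma)$. The fixed version of Algorithm~\ref{alg} attains both orders, with input $\mu$ and $0$ respectively.
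\end{theorem}

\begin{proof}
A $(K,\gamma)$-stream with both labels has $\gamma_*\ge\gamma$, $D\le\diam K$ and $\cC(\cdot)\le2\,\cC(K,\cdot)$. So Theorem~\ref{thm:fixed} gives the upper bounds. A stream with one label causes at most one violation.

For the lower bounds, write $M=M(K,\gamma,\mu)$, $\Delta:=\diam K$ and $s:=\sqrt{\gamma^2-\mu^2}$. Our streams have independent uniform labels $y_1,\dots,y_T$ and points
\[
x_t=c_t+\mu y_te ,
\]
where $e$ is a fixed unit vector and $c_t\in K$ depends only on earlier labels. The classes lie in $K\pm\mu e$. For any learner, $f_t(c_t)\ne y_t$ with probability $1/2$. This event is a violation, and for $\mu=0$ it is a mistake. So $M\ge T/2$, provided that every realization is separable with margin $\gamma$. Taking $T=1$ gives $M\ge1/2$, which settles the case $\Delta=0$.

Let $\Delta>0$, and let $p_i,h_i$ be the points and heights of $K$ from Section~\ref{sec:upper}. Put the origin at $(p_0+p_1)/2$ and let $u_1:=2p_1/\Delta$. Then $K$ contains $\xi u_1$ for $|\xi|\le\Delta/2$, and $\|p_i\|\le\Delta$ for all $i$. We will use that, for any signs $\zeta_1,\dots,\zeta_m$ and any $j\le m$,
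\begin{equation}\label{eq:binary}
\zeta_j\sum_{l=j}^m\zeta_l2^{-l}\ge2^{-m}.
\end{equation}

\emph{The logarithmic term.} Take $e=w=u_1$ and
\[
c_t:=-\frac\Delta2\sum_{l<t}y_l2^{-l}\,u_1,\qquad b:=\frac\Delta2\sum_{l\le T}y_l2^{-l}.
\]
By \eqref{eq:binary}, $y_t(w^\top x_t+b)\ge\mu+\Delta2^{-T-1}$. So every $T\le\log_2(\Delta/(\gamma-\mu))-1$ is admissible. Together with $M\ge1/2$, this gives
\begin{equation}\label{eq:logterm}
1+\log\big(1+\Delta/(\gamma-\mu)\big)\lesssim M .
\end{equation}

\emph{The capacity term.} Let $k:=k(K,20s)$. Since $s\ge\gamma-\mu$, \eqref{eq:logterm} shows that each of the $k$ summands $1+\lfloor\log_2(h_i/(20s\sqrt i))\rfloor$ of $\Lambda(K,20s)$ is $\lesssim M$. We claim that $\Lambda(K,20s)\lesssim M$, and may assume $k\ge3$.

Gram--Schmidt gives orthonormal $u_1,\dots,u_k$ with $p_i\in\operatorname{span}(u_1,\dots,u_i)$, and with $u_i^\top p_i=h_i$ for $i\ge2$. Take $e:=u_k$. The stream consists of blocks $i=2,\dots,k-1$, in this order. Block $i$ has
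\[
T_i:=1+\big\lfloor\log_2\big(h_i/(20s\sqrt k)\big)\big\rfloor\ge1
\]
rounds, with labels $y_{i,1},\dots,y_{i,T_i}$. Let $T:=\sum_iT_i$ and
\[
v:=\frac12u_1+\frac1{2\sqrt k}\sum_{i=2}^{k-1}\sum_{l=1}^{T_i}y_{i,l}2^{-l}u_i .
\]
In round $j$ of block $i$, let $v'$ be this expression with the terms of the current and all later rounds deleted. Both $v$ and $v'$ have norm at most $1$. We use the point
\[
c:=\tfrac15p_i+\tfrac45\big(-\tfrac12v'^\top p_i\big)u_1 .
\]
It depends only on earlier labels. It lies in $K$ by convexity, because $|v'^\top p_i|\le\Delta$.

Since $v'^\top u_1=1/2$, we have $v'^\top c=0$. Moreover, $v-v'\in\operatorname{span}(u_i,\dots,u_{k-1})$ and $c\in\operatorname{span}(u_1,\dots,u_i)$. By \eqref{eq:binary},
\[
y_{i,j}\,v^\top c=y_{i,j}\,\frac{h_i}{10\sqrt k}\sum_{l=j}^{T_i}y_{i,l}2^{-l}\ge\frac{h_i2^{-T_i}}{10\sqrt k}\ge s .
\]
Now let $w:=(sv+\mu e)/\gamma$. The vector $e$ is orthogonal to $v$ and to all the points $c$. Thus $\|w\|\le1$, and $y_tw^\top x_t\ge(s^2+\mu^2)/\gamma=\gamma$ in every round. Hence $M\ge T/2$.

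For $2\le i\le k-1$, the $i$th summand of $\Lambda(K,20s)$ is at most $T_i+1+\frac12\log_2(k/i)$. These summands total at most $T+2k\le3T+4$. The remaining two were bounded above, so the claim holds. By \eqref{eq:basic} and Lemma~\ref{lem:heights},
\[
\cC(K,s)\le400\big(6\Lambda(K,20s)+1\big)\lesssim M .
\]
For $\mu=0$ the argument counted only mistakes, so it also gives the lower bound on mistakes.
\end{proof}

\subsection{The price of a relative margin}

A learner that must reach a fraction $\phi$ of an unknown margin can be driven close to the current maximum margin classifier by repeating old examples. The next theorem turns this into mistakes.

\begin{theorem}\label{thm:price}
Let $\epsilon:=1-\phi\in(0,1/200]$, let $T\ge1$ be an integer, and let $d\ge1+16\log(T+1)$. Consider a deterministic linear learner with $N(\phi\gamma_*)<\infty$ on every stream in $\R^d$ that satisfies Assumption~\ref{ass}. It makes at least $T$ mistakes on some such stream with $r\le\sqrt{2/\epsilon}\,\exp(200\epsilon T)$.
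\end{theorem}

\begin{proof}
Choose unit vectors $u_0,\dots,u_T\in\R^{d-1}$ with $u_j^\top u_l\le1/2$ for $j\ne l$. Normalized random sign vectors work with positive probability, since each pair fails with probability at most $\exp(-(d-1)/8)$ by Hoeffding's inequality. Define $\beta\in(0,\pi/6]$ by $\sin^2\beta=50\epsilon$, and put
\[
q:=1-100\epsilon,\qquad v_j:=(u_j\sin\beta,\ \cos\beta),\qquad g_j:=\Big(-\frac{4u_j}{\sin\beta},\ \frac3{\cos\beta}\Big).
\]
Then $\|v_j\|=1$, $\|g_j\|\le5/\sin\beta=(2\epsilon)^{-1/2}$ and $v_j^\top g_j=-1$. For $l\ne j$ we have $v_l^\top g_j\ge1$ and $v_l^\top v_j\ge\cos2\beta=q$.

The stream has stages $j=0,\dots,T-1$. Stage $j$ first presents $(q^jv_j,+1)$ and $(-q^jv_j,-1)$. While the learner's next classifier has margin at most $\phi q^j$ on one of these two examples, that example is presented again. The stage closes with one of $(g_j,+1)$ and $(-g_j,-1)$.

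By the inequalities above, $(v_j,0)$ has margin at least $q^j$ on every example that precedes the closing example of stage $j$. Endless repetition would therefore produce a stream with $\gamma_*\ge q^j$ and $N(\phi\gamma_*)=\infty$. So the repetitions stop.

At that moment the classifier is nonconstant, and we normalize it so that $\|w\|=1$. Adding its two margin inequalities gives $w^\top v_j>\phi$, so $\|w-v_j\|<\sqrt{2\epsilon}$. Hence $w^\top g_j<-1+\sqrt{2\epsilon}\|g_j\|\le0$. Whatever the bias, one of $(g_j,+1)$ and $(-g_j,-1)$ is misclassified. We close the stage with that example.

The learner makes at least $T$ mistakes. The classifier $(v_T,0)$ shows that $\gamma_*\ge q^T\ge\exp(-200\epsilon T)$. All points have norm at most $(2\epsilon)^{-1/2}$, so $D\le\sqrt{2/\epsilon}$.
\end{proof}

\begin{remark}[Consequences]
Every stream in $\R^d$ has $\cC(s)\le2d\log(1+D^2/s^2)$. Take $T=\lceil\epsilon^{-1}\log(1/\epsilon)\rceil$ and the smallest admissible $d$. Then $d$ and $\log(1+r)$ are both $O(\log(1/\epsilon))$, so
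\[
\cC\big(\gamma_*\sqrt{1-\phi^2}\big)=O(\log^2(1/\epsilon)).
\]
For deterministic linear learners, the factor $1/\epsilon$ in Theorem~\ref{thm:adaptive} thus cannot be reduced below order $1/(\epsilon\log(1/\epsilon))$.

The algorithm of \cite{HKNS} with aggressiveness parameter $1$ satisfies the hypothesis of Theorem~\ref{thm:price} for every $\phi<1$, by their Theorem~4.1. It therefore makes $T$ mistakes on a stream where Algorithm~\ref{alg} with $\mu=0$ makes $O(\log^2T)$.
\end{remark}

\section{Computational considerations and comparisons}\label{sec:comp}

\subsection{Implementation and non-separable data}

A round without an update costs one inner product. In the variables $(\theta,S^{1/2})$, problem \eqref{eq:prog} is a convex program with a log-determinant objective and $|V|$ second-order cone constraints. Translate a stored point to the origin. By \eqref{eq:kkt}, $w$ lies in the span of the stored points, and $S$ acts as the identity on the orthogonal complement of that span in $\R^d$. So the program can be written with $O(|V|^2)$ variables, using only inner products. The algorithm therefore works with kernels and does not depend on the ambient dimension. Theorems~\ref{thm:fixed} and~\ref{thm:adaptive} bound $|V|$ independently of the length of the stream.

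Our theorems assume exact solutions of \eqref{eq:prog}. For $\mu=0$, a feasible pair within $0.01$ of the optimal value is enough for the bound $N(0)\lesssim1+\cC(\gamma_*)$. The proof of Lemma~\ref{lem:progress} applies unchanged and gives progress $\log(9/8)-0.01$.

\begin{remark}[Non-separable streams]
The lifting of Freund and Schapire \cite{FS} extends the mistake bound to arbitrary finite streams. Fix $\gamma>0$. For any $(w,b)$ with $\|w\|\le1$, let $\xi_t:=\max\{0,1-y_t(w^\top x_t+b)/\gamma\}$ and $\Xi:=\sum_t\xi_t^2$. In phases $B=1,2,4,\dots$, restart Algorithm~\ref{alg} with $\mu=0$ on the points $(x_t,\gamma\sqrt B\,e_t)$, where the $e_t$ are new orthonormal vectors.

Suppose $B\ge\Xi+\cC(\gamma)$. The weight vector $(w,B^{-1/2}\sum_ty_t\xi_te_t)$ with bias $b$ separates the lifted points with margin at least $\gamma/\sqrt2$. By Fischer's inequality and \eqref{eq:basic}, their capacity at this scale is at most $2\cC(\gamma)+4B\le6B$. So the phase has fewer than $C_0B$ mistakes, for a universal $C_0$. Ending each phase after $C_0B$ mistakes gives $O(1+\cC(\gamma)+\Xi)$ mistakes in total, with $\gamma$ as the only input.
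\end{remark}

\subsection{Comparison of theoretical guarantees}

Table~\ref{tab} sets our bounds beside those collected in \cite{HKNS}. For $r\ge1$, the logarithmic term of Theorem~\ref{thm:fixed} is absorbed by the other two, by \eqref{eq:basic}. Also $\cC(s)\le2D^2/s^2$. So the fixed version then has $O(r^2)$ mistakes with input $0$, and $O(r^2/(1-\phi))$ violations with input $\phi\gamma_*$. The dependence $1/(1-\phi)$ is familiar from offline algorithms for the distance between polytopes \cite{GJ}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Algorithm & Mistakes & Rounds with margin at most $\phi\gamma_*$\\
\midrule
Perceptron & $\overline D^2/\gamma_*^2$ & no bound\\
Aggressive ROMMA, PUMMA & $\overline D^2/\gamma_*^2$ & $(1-\phi)^{-2}\,\overline D^2/\gamma_*^2$\\
Online maximum margin \cite{HKNS} & $r^2\log r$ & $(1-\phi)^{-2}\,r^2\log r$\\
\midrule
Algorithm~\ref{alg}, input $\mu=0$ & $\cC(\gamma_*)$ (optimal) & no bound\\
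Algorithm~\ref{alg}, input $\mu=\phi\gamma_*$ & $\cC(s)$ & $\cC(s)$ (optimal)\\
Algorithm~\ref{alg}, input $\phi$ & $(1-\phi)^{-1}\cC(s)$ & $(1-\phi)^{-1}\cC(s)$\\
\bottomrule
\end{tabular}
\caption{Orders of the guarantees in the Euclidean norm for $r\ge2$, with $\overline D=\sup_t\|x_t\|$ and $s=\gamma_*\sqrt{1-\phi^2}$. Optimality is in the sense of Theorem~\ref{thm:minimax}. The entries for the perceptron and ROMMA assume a separator through the origin.}\label{tab}
\end{table}

The two-mistake regime of \cite{HKNS} is preserved. By uniqueness and symmetry, our first nonconstant classifier is the perpendicular bisector of the two points in $V_0$. If $r<1$, its margin on the whole stream is at least $\gamma_0-D>0$. So with $\mu=0$ it is never updated.

\begin{example}
Let $\rho:=\diam K/\sqrt{\gamma^2-\mu^2}$, and suppose $\diam K\ge2\gamma$.

If $K$ is a ball in $\R^d$, its capacity is $d\log(1+\rho^2/(4d))$. Thus $M(K,\gamma,\mu)\asymp d\log(1+\rho^2/d)$, which is the classification counterpart of the rates in \cite{OG}.

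If $K$ is an ellipsoid, the heights after the first are its remaining semi-axes, so Lemma~\ref{lem:heights} evaluates the capacity. Take the dimension sufficiently large in terms of $\rho$. Semi-axes proportional to $i^{-\alpha}$, with $\alpha>0$, give
\[
M(K,\gamma,\mu)=\Theta_\alpha\big(\rho^{2/(1+2\alpha)}\big).
\]
Semi-axes proportional to $2^{-i}$ give $M(K,\gamma,\mu)\asymp\log^2\rho$. In both cases, a bound that depends only on $\rho$ is at least of order $\rho^2$, because it must also hold for high-dimensional balls. Algorithm~\ref{alg} attains each of these rates without being told which shape it faces.
\end{example}

\end{document}
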